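\documentclass{article}

\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\rdf}{\ensuremath{\mathrm{RDF}}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\pr}[1]{\textup{#1}}

\title{\large\bf A short proof of decidability for a theory of\\
differentiable functions with convexity and concavity predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof that satisfiability is decidable for the
quantifier-free theory \rdf\ of Cantone and Cincotti. This theory adds to
real arithmetic continuously differentiable functions of one variable,
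with predicates for comparison, monotonicity, convexity, and derivative
bounds on closed intervals. The intervals may be unbounded, except in
strict comparisons of two functions.

We show that any model of a formula can be deformed, without changing the
truth value of any of its atoms, into a model whose functions are
piecewise rational, of degree at most two and with a number of pieces
linear in the length of the formula. The existence of such a model is a
sentence of Tarski's theory of reals. Apart from Tarski's theorem, the
proof uses only elementary calculus.

\smallskip

\noindent{\bf Key words:}\ Decision procedures, Elementary real analysis,
Small model property, Shape-preserving interpolation.\\
\noindent{\bf MS Classification 2020:}\quad \textbf{03B25}, 26A99, 41A15.
\end{abstract}

\section{Introduction}

A proof checker for analysis should be able to settle routine facts about
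slopes, monotonicity, and convexity on its own. Tarski's decision method
\cite{Tarski} does this for polynomial statements about real numbers, but
it does not cover unspecified functions, and admitting particular
transcendental functions soon leads to undecidability \cite{Richardson}.

Cantone, Ferro, Omodeo, and Schwartz \cite{CFOS} found a decidable
quantifier-free language with variables for continuous functions, which
was enlarged by Cantone, Cincotti, and Gallo \cite{CCG}. Cantone and
Cincotti \cite{CC} then introduced the theory \rdf, whose functions are of
class $C^1$ and whose predicates may mention first derivatives. Their main
theorem is that \rdf-satisfiability is decidable. Their algorithm
normalizes the formula, orders its variables, removes negative literals,
and replaces each remaining predicate by a list of algebraic constraints on
finitely many values and slopes. The hard step is to rebuild functions from
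an arbitrary solution of the constraints. It relies on piecewise
exponential functions, and \cite{CC} defers its proof because of its
length. Buriola, Cantone, Cincotti, Omodeo, and Spart\`a developed this
method further, treating sums of functions, higher derivatives, and open
intervals \cite{B20,B23,B24,B25}; see also the survey \cite{COS}. To our
knowledge, all earlier proofs of the theorem follow this scheme.

\smallskip

In this paper we prove the theorem without determining which values and
slopes can be interpolated. We start from a model and replace its functions
by piecewise rational ones that give every atom the same truth value. One
interpolation formula serves on bounded intervals and one on half-lines,
whatever predicates are present. The new functions have a number of
parameters known in advance, so the \emph{definitions} of the predicates
can be handed directly to Tarski's algorithm. Normal forms, orderings of
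variables, exponentials, and the lists of constraints, with their proofs of
necessity and sufficiency, are no longer needed.

Several ingredients are borrowed. Parametric canonical models, and finite
sets of witnesses for false atoms, come from \cite{CFOS,CCG,CC}. Reduction
to finitely many points also underlies the work of Sofronie-Stokkermans
\cite{Sofronie}, and Ratschan \cite{Ratschan} tests satisfiability by
substituting polynomials for function variables. Quadratic splines with
added knots are a classical means of preserving shape \cite{MR,Schumaker},
and moving such knots to pull a spline towards its chords is a form of
\emph{tension} \cite{Pruess}. Our contribution is to combine these ideas
into a small model property for \rdf. No result of the papers just
mentioned is used in the proof.

\medskip

Section~\ref{sec:theory} defines \rdf. Section~\ref{sec:interp} constructs
the canonical models, and Section~\ref{sec:algo} derives the decision
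algorithm. Section~\ref{sec:concl} contains closing remarks.

\section{The \rdf\ theory}\label{sec:theory}

The language, due to \cite{CC}, has numerical variables, functional
variables, numerical constants $0,1$, and functional constants
$\mathbf 0,\mathbf 1$. Below, $f$ and $g$ stand for functional variables or
constants.

\begin{definition}
\emph{Numerical terms} are built from numerical variables and $0,1$ by
means of $+,-,*,/$ and the constructs $f(t)$ and $D[f](t)$. An \emph{atom}
is $t_1=t_2$, $t_1>t_2$, or an \emph{interval atom} $\pi_{[s_1,s_2]}$,
where the \emph{predicate} $\pi$ is one of
\begin{gather*}
 f=g,\qquad f>g,\qquad D[f]\bowtie t\quad
   \text{with }{\bowtie}\in\{=,>,\geq,<,\leq\},\\
 \pr{Up}(f),\qquad \pr{Down}(f),\qquad \pr{Convex}(f),\qquad
 \pr{Concave}(f),
\end{gather*}
or a strict version of one of the last four, such as
$\pr{Strict\_Up}(f)$. Here $t,t_1,t_2,s_1,s_2$ are numerical terms; unless
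$\pi$ is $f>g$, we also allow $s_1=-\infty$ and $s_2=+\infty$. An
\emph{\rdf-formula} is a propositional combination of atoms.
\end{definition}

An interpretation $M$ assigns real numbers to the numerical variables and
functions in $C^1(\Rl)$ to the functional variables. The symbols
$\mathbf 0,\mathbf 1$ denote constant functions, $D$ denotes
differentiation, and terms and numerical atoms are evaluated as usual. When
$M$ is fixed, we write $f$ for the function $Mf$.

\begin{definition}\label{def:sem}
A predicate \emph{holds on} a set $S\subseteq\Rl$ if all $x,y,z\in S$
satisfy the corresponding condition:
\[
\begin{array}{l@{\qquad}l}
 f=g & f(x)=g(x),\\
 f>g & f(x)>g(x),\\
 D[f]\bowtie t & f'(x)\bowtie Mt,\\
 \pr{Up}(f) & x<y\ \rightarrow\ f(x)\leq f(y),\\
 \pr{Convex}(f) & x<y<z\ \rightarrow\
     (f(y)-f(x))(z-x)\leq (f(z)-f(x))(y-x).
\end{array}
\]
For Down and Concave the sign $\leq$ is reversed, and for the strict
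versions it is made strict. The atom $\pi_{[s_1,s_2]}$ is true if $\pi$
holds on its \emph{interval} $\{x\in\Rl: Ms_1\leq x\leq Ms_2\}$, which may
be empty or a single point. A \emph{model} of a formula is an
interpretation that makes it true and makes none of its denominators
zero.\footnote{This follows the treatment of quotients in the normalization
of \cite{CC}. A convention such as $x/0=0$ would only change one clause in
step~2 of our algorithm.} A formula is \emph{satisfiable} if it has a
model.
\end{definition}

A finite nonempty set $X\subset\Rl$ cuts the line into $|X|+1$ closed
intervals, two of them half-lines, which we call the \emph{cells} of $X$.
We shall use two properties common to all predicates.
\begin{enumerate}
\item[(W)] \emph{Witnesses.} A predicate that fails on $S$ fails on a
subset of $S$ with at most three points.
\item[(L)] \emph{Locality.} A predicate holds on an interval $I$ if and
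only if it holds on $I\cap C$ for every cell $C$ of $X$.
\end{enumerate}
Property (W) is read off Definition~\ref{def:sem}. Property (L) is clear
for the pointwise predicates. It holds for monotonicity, strict or not,
because consecutive cells share an endpoint. It follows for convexity and
concavity, since $f$ is convex (resp.\ strictly convex) on an interval
exactly when $f'$ is nondecreasing (resp.\ strictly increasing) there.

\begin{example}
The formula
$\pr{Strict\_Convex}(f)_{[0,+\infty]}\wedge (D[f]<0)_{[0,+\infty]}$ is
satisfied by any $C^1$ function equal to $1/(1+x)$ for $x\geq0$. It has no
model made of finitely many polynomial pieces, since the derivative of the
last piece would tend to $+\infty$. This is why we allow denominators in
the next section.
\end{example}

\section{The interpolation process}\label{sec:interp}

Call a function \emph{basic} on an interval if it equals $P/Q$ there, for
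real polynomials $P,Q$ such that $\deg P\leq2$, $\deg Q\leq1$, and $Q$ has
no zero in the interval. We first work on a single cell $C$.

\begin{lemma}\label{lem:cell}
To each $f\in C^1(C)$ one can assign functions $f_\ep\in C^1(C)$, for
$0<\ep<\frac12$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] At each finite endpoint of $C$, the functions $f_\ep$
and $f$ have the same value and the same derivative.
\item[\textup{(b)}] If $C$ is a half-line, $f_\ep$ is basic on $C$. If
$C=[a,b]$ and $h=b-a$, then $f_\ep$ is basic on each of the three parts
into which $a+\ep h$ and $b-\ep h$ cut $C$, and $f_\ep$ tends uniformly to
the chord of $f$ over $[a,b]$ as $\ep\to0$.
\item[\textup{(c)}] If $f$ is affine, then $f_\ep=f$.
\item[\textup{(d)}] If $f$ is not affine, then for all small $\ep$ the
derivative $f_\ep'$ maps the interior of $C$ into the interior $J$ of the
interval $f'(C)$. If moreover $f'$ is nondecreasing (resp.\
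nonincreasing), then $f_\ep'$ is strictly increasing (resp.\ strictly
decreasing).
\end{enumerate}
\end{lemma}

\begin{proof}
If $f$ is affine, put $f_\ep=f$. Otherwise $J$ is a nonempty open interval
whose closure contains $f'(C)$. In (d) we treat nondecreasing $f'$; the
other case follows by reversing the inequalities.

\smallskip
\emph{Bounded cell $C=[a,b]$.} Let $p=f'(a)$, $q=f'(b)$, and
$m=(f(b)-f(a))/h$. As the mean value of the nonconstant continuous function
$f'$, the number $m$ lies in $J$. Define $u$ and $v$ by
\[
   (1-\ep)u+\ep q\;=\;m\;=\;(1-\ep)v+\ep p .
\]
Let $f_\ep(a)=f(a)$, and let $f_\ep'$ be the broken line that takes the
values
\[
   p,\ \ u,\ \ v,\ \ q \qquad\text{at the points}\qquad
   a,\ \ a+\ep h,\ \ b-\ep h,\ \ b .
\]
Thus $f_\ep$ consists of three pieces of degree at most two. Adding up
three trapezoids, we get
\[
  \frac1h\int_a^b f_\ep'
  =\ep\,\frac{p+u}2+(1-2\ep)\,\frac{u+v}2+\ep\,\frac{v+q}2=m,
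\]
so $f_\ep(b)=f(b)$ and (a) holds. As $\ep\to0$, both $u$ and $v$ tend to
$m$. Hence $f_\ep'$ stays uniformly bounded and tends to $m$ on $(a,b)$, so
that $\int_a^b|f_\ep'-m|\to0$. This integral bounds the distance between
$f_\ep$ and the chord, which gives (b).

For small $\ep$ we have $u,v\in J$. Since $p,q$ lie in the closure of $J$,
the broken line takes its values in $J$ on $(a,b)$. If $f'$ is
nondecreasing, then $J=(p,q)$ and $v-u=\ep(q-p)/(1-\ep)>0$. Therefore
$p<u<v<q$, which completes (d).

\smallskip
\emph{Half-line $C$ with endpoint $a$.} Let $p=f'(a)$, and let $m$ be a
point of $J$ chosen by a fixed rule, say the first one in an enumeration of
the rationals. Writing $s=x-a$, put
\[
  f_\ep(x)=f(a)+ms+\frac{(p-m)\,s}{1+|s|},
  \qquad\text{so that}\qquad
  f_\ep'(x)=m+\frac{p-m}{(1+|s|)^2}.
\]
As $s$ does not change sign on $C$, (a) and (b) hold. For $x\neq a$, the
number $f_\ep'(x)$ is a convex combination of $p$ and $m$ with positive
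weight on $m$, so it lies in $J$. If $f'$ is nondecreasing, then $p<m$ when
$C=[a,+\infty)$ and $m<p$ when $C=(-\infty,a]$. In both cases $f_\ep'$ is
strictly increasing.
\end{proof}

\begin{lemma}\label{lem:inherit}
Suppose that a predicate holds on a cell $C$, and that $C$ is bounded if
the predicate is $f>g$. Then, for all small $\ep$, it still holds on $C$
when its functions $f,g$ are replaced by $f_\ep,g_\ep$ and the value of its
term $t$, if any, is kept.
\end{lemma}

\begin{proof}
If $f=g$ on $C$, then $f_\ep=g_\ep$, because the construction depends only
on the restriction to $C$. If $f>g$ on $C=[a,b]$, the chord of $f$ exceeds
that of $g$ by at least $\min\{f(a)-g(a),\,f(b)-g(b)\}>0$, so
$f_\ep>g_\ep$ for small $\ep$, by (b).

The remaining predicates concern a single function $f$, which by (c) we may
assume is not affine. By (a) and (d), $f_\ep'(C)\subseteq f'(C)$, so every
bound $D[f]\bowtie t$ is kept. If $f$ is nondecreasing, then
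$J\subseteq(0,+\infty)$, so $f_\ep$ is strictly increasing by (d). If $f$
is convex, then $f'$ is nondecreasing, so $f_\ep$ is strictly convex by
(d). This covers Up, Convex, and their strict versions; Down and Concave
are symmetric.
\end{proof}

\begin{definition}
A model of $\f$ is \emph{$N$-canonical} if there is a set of $N$ real
numbers, the \emph{knots}, on each of whose cells all the functions
occurring in $\f$ are basic.
\end{definition}

\begin{lemma}\label{lem:small}
Let $\f$ contain $k$ numerical terms, subterms included, and $l$ interval
atoms, and let $N=3(k+3l+1)$. If $\f$ is satisfiable, it has an
$N$-canonical model.
\end{lemma}

\begin{proof}
Let $M$ be a model of $\f$. Let $X$ consist of $0$, the values of all
numerical terms of $\f$, and, for each interval atom of $\f$ that is false
in $M$, at most three points of its interval on which its predicate fails,
as given by (W). Then $|X|\leq k+3l+1$.

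Apply Lemma~\ref{lem:cell} to each function $f$ on each cell of $X$. By
(a), the results fit together into a function $f_\ep\in C^1(\Rl)$ such that
\begin{equation}\label{eq:agree}
   f_\ep=f\quad\text{and}\quad f_\ep'=f'\qquad\text{on }X.
\end{equation}
By (c), the constants $\mathbf 0$ and $\mathbf 1$ are unchanged. Let
$M_\ep$ be $M$ with each $f$ replaced by $f_\ep$. We claim that, for small
$\ep$, every atom of $\f$ has the same truth value in $M_\ep$ as in $M$.

By \eqref{eq:agree} and induction on terms, every numerical term of $\f$
keeps its value. So numerical atoms keep their truth values, and interval
atoms keep their intervals. By \eqref{eq:agree} again, a predicate of $\f$
holds on a subset of $X$ in $M_\ep$ exactly when it does so in $M$. In
particular, false interval atoms remain false.

Now take a true interval atom, with interval $I$, and a cell $C$. The
finite endpoints of $I$ lie in $X$, so $I\cap C$ is either a subset of $X$
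or the whole of $C$. The predicate still holds on $I\cap C$: in the first
case by what was just said, and in the second by Lemma~\ref{lem:inherit},
for small $\ep$ (recall that $I$ is bounded if the predicate is $f>g$). By
(L), the atom remains true. There are finitely many atoms and cells, so one
$\ep$ serves for all, and the claim follows.

Thus $M_\ep$ is a model of $\f$. By (b), we may take as knots the points of
$X$ and two points in each bounded cell. These are fewer than $N$, and
further knots can be added at will.
\end{proof}

\section{The decision algorithm}\label{sec:algo}

We use Tarski's theorem \cite{Tarski}: \emph{every first-order formula over
$(\Rl,+,-,*,0,1,<)$ can be effectively transformed into an equivalent
quantifier-free one, and the truth of sentences over this structure is
decidable.} It remains to say in this language that $\f$ has an
$N$-canonical model.

\paragraph{Reduction algorithm.}\mbox{}\\
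-- \textsf{Input}: an \rdf-formula $\f$; let $N$ be as in
Lemma~\ref{lem:small}.\\
-- \textsf{Output}: a sentence $\psi$ of Tarski's theory of reals.

\begin{enumerate}
\item \emph{Functions.} Introduce variables $r_1,\ldots,r_N$ for the knots.
For $0\leq i\leq N$, let $C_i(x)$ be the formula $r_i\leq x\leq r_{i+1}$,
with the bounds $r_0$ and $r_{N+1}$ omitted. For each functional variable
$f$ of $\f$ and each $i$, introduce five variables as the coefficients of a
quadratic polynomial $P_i$ and a linear polynomial $Q_i$. Put
\begin{align*}
 G_f(x,y)&\equiv\bigvee_{i=0}^N
    \bigl(C_i(x)\wedge Q_i(x)\,y=P_i(x)\bigr),\\
 H_f(x,y)&\equiv\bigvee_{i=0}^N
    \bigl(C_i(x)\wedge Q_i(x)^2\,y=P_i'(x)Q_i(x)-P_i(x)Q_i'(x)\bigr).
\end{align*}
For $f=\mathbf 0,\mathbf 1$, let $G_f$ be $y=0$, $y=1$ respectively, and
let $H_f$ be $y=0$. Let $\Delta$ state that $r_1<\cdots<r_N$ and that, for
each functional variable:
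\begin{itemize}
\item $\forall x\,(C_i(x)\rightarrow Q_i(x)\neq0)$, for $0\leq i\leq N$;
\item $P_{i-1}/Q_{i-1}$ and $P_i/Q_i$ have the same value and derivative at
$r_i$, for $1\leq i\leq N$ (two polynomial equations, once denominators are
cleared).
\end{itemize}

\item \emph{Terms.} Introduce a variable $w_t$ for each numerical term $t$
of $\f$. Let $\Theta$ be the conjunction, over all these terms, of
\[
\begin{array}{l@{\qquad}l}
 w_t=t & \text{if $t$ is a variable, $0$, or $1$},\\
 w_t=w_{t_1}\otimes w_{t_2}
    & \text{if $t$ is $t_1\otimes t_2$ with }{\otimes}\in\{+,-,*\},\\
 w_{t_2}\neq0\wedge w_t*w_{t_2}=w_{t_1} & \text{if $t$ is $t_1/t_2$},\\
 G_f(w_s,w_t)\ \ (\text{resp.\ }H_f(w_s,w_t))
    & \text{if $t$ is $f(s)$ (resp.\ $D[f](s)$)}.
\end{array}
\]

\item \emph{Atoms.} Obtain $\f^*$ from $\f$ by writing $w_t$ for each term
$t$ and replacing each interval atom by its condition in
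Definition~\ref{def:sem}, quantified over its interval. Values of functions
and derivatives are expressed through $G_f$ and $H_f$, and infinite bounds
are omitted. For instance, $(D[f]>t)_{[s,+\infty]}$ becomes
\[
  \forall x\,\forall y\,\bigl(w_s\leq x\wedge H_f(x,y)\rightarrow
  y>w_t\bigr).
\]
Output the existential closure $\psi$ of $\Delta\wedge\Theta\wedge\f^*$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Satisfiability of \rdf-formulae is decidable.
\end{theorem}

\begin{proof}
The solutions of $\Delta$ describe exactly the tuples of $C^1$ functions
that are basic on the cells of a common set of $N$ knots. For such a
solution, $G_f$ and $H_f$ define the graphs of $f$ and $f'$. Then $\Theta$
says that no denominator of $\f$ vanishes and that each $w_t$ is the value
of $t$, and $\f^*$ says that $\f$ is true. So $\psi$ is true if and only if
$\f$ has an $N$-canonical model. By Lemma~\ref{lem:small}, this happens if
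and only if $\f$ is satisfiable. Tarski's algorithm decides whether $\psi$
is true.
\end{proof}

The reduction in \cite{CC} produces existential sentences. Although the
theorem does not require it, ours can be made to do so too.

\begin{corollary}
Satisfiability of \rdf-formulae reduces in polynomial time to the
existential theory of reals.
\end{corollary}

\begin{proof}
In $\Delta\wedge\Theta\wedge\f^*$, quantifiers occur only in the
nonvanishing conditions of step~1 and in the interval atoms. By (L), an
interval atom can be replaced by the conjunction, over $0\leq i\leq N$, of
the statements that its predicate holds on the part of its interval in the
$i$-th cell. Each conjunct involves only the $i$-th pieces of at most two
functions. These conjuncts and the nonvanishing conditions therefore arise,
by substitution of variables, from a finite list of formulae independent of
$\f$. Eliminate the quantifiers from that list once and for all. As $N$ is
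linear in the length of $\f$, we obtain in polynomial time an existential
sentence equivalent to $\psi$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The decidability of \rdf\ follows from Tarski's theorem and a small model
property. The analytic content is Lemma~\ref{lem:cell}: a $C^1$ function on
a cell can be replaced by at most three basic pieces that keep its end
data, derivative bounds, monotonicity, and convexity, and that approach its
chord when the cell is bounded.

Our aim has been a short correctness proof. For an implementation, the
explicit constraints of \cite{CC} may well be preferable, since they use
fewer variables for each function and cell. It is natural to ask whether
the richer theories of \cite{B23,B24,B25} can be treated in the same way.
For sums of functions, a starting point is that on a bounded cell our
interpolant depends linearly on $f$.

\begin{thebibliography}{99}

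\bibitem{B20}
G.~Buriola, D.~Cantone, G.~Cincotti, E.G.~Omodeo, G.T.~Spart\`a.
A decidable theory of differentiable functions with convexities and
concavities on real intervals. In \emph{Proc.\ CILC 2020}, CEUR Workshop
Proceedings, Vol.~2710, pp.~231--247, 2020.

\bibitem{B23}
G.~Buriola, D.~Cantone, G.~Cincotti, E.G.~Omodeo, G.T.~Spart\`a.
A decidable theory involving addition of differentiable real functions.
\emph{Theoretical Computer Science}, Vol.~940, 2023.

\bibitem{B24}
G.~Buriola, D.~Cantone, G.~Cincotti, E.G.~Omodeo, G.T.~Spart\`a.
Some decidability issues concerning $C^n$ real functions. In
\emph{Proc.\ CILC 2024}, CEUR Workshop Proceedings, Vol.~3733, 2024.

\bibitem{B25}
G.~Buriola, D.~Cantone, G.~Cincotti, E.G.~Omodeo, G.T.~Spart\`a.
Decision algorithms for fragments of real analysis.\ III. A theory of
differentiable functions with (semi-)open intervals. arXiv preprint, 2025.

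\bibitem{CC}
D.~Cantone, G.~Cincotti. Decision algorithms for fragments of real
analysis.\ II. A theory of differentiable functions with convexity and
concavity predicates. Presented at CILC 2007; arXiv preprint, December 2024.

\bibitem{CCG}
D.~Cantone, G.~Cincotti, G.~Gallo. Decision algorithms for fragments of
real analysis.\ I. Continuous functions with strict convexity and concavity
predicates. \emph{Journal of Symbolic Computation}, Vol.~41(7),
pp.~763--789, 2006.

\bibitem{CFOS}
D.~Cantone, A.~Ferro, E.G.~Omodeo, J.T.~Schwartz. Decision algorithms for
some fragments of analysis and related areas. \emph{Communications on Pure
and Applied Mathematics}, Vol.~40, pp.~281--300, 1987.

\bibitem{COS}
D.~Cantone, E.G.~Omodeo, G.T.~Spart\`a. Solvable (and unsolvable) cases of
the decision problem for fragments of analysis. \emph{Rend.\ Istit.\ Mat.\
Univ.\ Trieste}, Vol.~44, pp.~313--348, 2012.

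\bibitem{MR}
D.F.~McAllister, J.A.~Roulier. Interpolation by convex quadratic splines.
\emph{Mathematics of Computation}, Vol.~32, pp.~1154--1162, 1978.

\bibitem{Pruess}
S.~Pruess. Alternatives to the exponential spline in tension.
\emph{Mathematics of Computation}, Vol.~33, pp.~1273--1281, 1979.

\bibitem{Ratschan}
S.~Ratschan. Deciding predicate logical theories of real-valued functions.
In \emph{Proc.\ MFCS 2023}, LIPIcs, Vol.~272, pp.~76:1--76:15, 2023.
Extended version: arXiv:2306.16505.

\bibitem{Richardson}
D.~Richardson. Some undecidable problems involving elementary functions of
a real variable. \emph{Journal of Symbolic Logic}, Vol.~33, pp.~514--520,
1968.

\bibitem{Schumaker}
L.L.~Schumaker. On shape preserving quadratic spline interpolation.
\emph{SIAM Journal on Numerical Analysis}, Vol.~20, pp.~854--864, 1983.

\bibitem{Sofronie}
V.~Sofronie-Stokkermans. Efficient hierarchical reasoning about functions
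over numerical domains. In \emph{KI 2008: Advances in Artificial
Intelligence}, pp.~135--143, Springer, 2008.

\bibitem{Tarski}
A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}
(2nd ed.). University of California Press, Berkeley, 1951.

\end{thebibliography}

\end{document}
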